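# Channel Normalization in Linear Convolutional Networks avoids Vanishing and Exploding Gradients at a Width Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel normalization is what makes convolutional generators trainable on a single image in practice. Dai and Heckel proved that a deep linear convolutional network without it can need exponentially many gradient steps, but gave no guarantee for the normalized network. In this paper, we show that the answer depends on the number of channels. With one channel, normalization fails: gradient descent needs $\exp(\Omega(\sqrt d))$ steps at depth $d$. With two channels and full-size filters on signals of odd length, it prevents vanishing gradients at every depth. Our main result covers every kernel size of at least two. If the number of channels is polynomial in the signal length, there is an interval of variances, independent of $d$, for which i.i.d. Gaussian weights give gradients that do not vanish and grow at most polynomially with depth. Gradient descent with polynomially scaled layerwise stepsizes then reaches zero loss at a rate independent of $d$. The mechanism is a finite-width effect that mean field theory does not capture.

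## 1 Introduction

The deep image prior [UVL18] and the deep decoder [HH19] solve inverse problems by fitting a convolutional network to one example. Dai and Heckel [DH19] observed that this only works well if each channel is standardized, an operation equal to batch normalization [IS15] with a batch of one image. For linear networks with a single channel, they proved an exponential lower bound without normalization and computed the gradient with it. They did not determine whether normalization removes the dependence on depth.

Other works suggest that it might not. Unnormalized linear networks with Gaussian weights train efficiently only if the width grows nearly linearly with the depth [Sha19, DuH19, HXP20]. Batch normalization counteracts the collapse of the representations [Dan+20, DJB21], although [DJB21] assumes a lower bound on their smallest singular value. On the other hand, Yang et al. [Yan+19] showed that at infinite width it makes gradients explode exponentially. They found that moving towards the linear regime, for instance through the constant $\epsilon$ of the normalization, reduces the explosion but does not eliminate it. Worst-case Lipschitz constants are also exponential [Sol+26]. Meterez et al. [Met+24] avoid both collapse and explosion at initialization, by using orthogonal weights and a width equal to the batch size. Finite-width effects near criticality have been studied for depth proportional to width [LNR22] and as a shift of the edge of chaos [Cae26].

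In this paper, we keep the weights Gaussian, fix the number of channels, and let the depth be arbitrarily large. We first show that normalization does not prevent vanishing gradients in the single-channel model of [DH19], and that a second channel is enough to change this. We then show that with polynomially many channels and a suitable variance, exponential explosion is avoided as well. To our knowledge, this is the first such guarantee for a normalized network with Gaussian weights, no skip connections, and a width independent of the depth.

## 2 Channel normalization

We consider signals of length $n\ge5$ and circular convolutions. The input $z_0=x\in\mathbb R^{k\times n}$ has $k$ channels, each with mean zero and variance at most one. We assume that every nonzero frequency occurs in some channel of $x$. Layer $l=1,\dots,d$ computes
$$
u_{lj}=\sum_{j'=1}^k w_{ljj'}*z_{l-1,j'},\qquad
z_{lj}=\frac{u_{lj}-\mathrm{mean}(u_{lj})}{\sqrt{\mathrm{var}(u_{lj})+\epsilon}},
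$$
with filters of size $p$. The output is $f=\sum_j a_j*z_{dj}$, with filters $a_j$ of size $q$. As in the analysis of [DH19], there are no activation functions, and the scale and shift of the normalization are fixed. Their model is the case $k=q=1$, $\epsilon=0$.

All channels have mean zero, so we fit a mean-zero target $y$ by minimizing $L=\frac12\|f-y\|^2$. The entries of $w$ are initialized i.i.d. $\mathcal N(0,\sigma^2)$ and those of $a$ i.i.d. $\mathcal N(0,1)$. Gradient descent uses stepsize $\eta$ for $a$ and $\eta_l\ge 0$ for layer $l$. We write $m_l=d+1-l$ for the distance of layer $l$ from the output.

Let $J$ be the Jacobian of $f$ with respect to all weights, viewed as a map into the mean-zero signals. Then
$$
\|\nabla L\|\ge\sigma_{\min}(J)\,\|f-y\|,
$$
with equality for the worst residual. Thus $\sigma_{\min}(J)$ measures whether the gradient can vanish before the target is fitted.

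Throughout, $\delta\in(0,1)$ is a failure probability. The positive constants $c,C,B,d_0$ may depend on $\delta$ and on all parameters of the problem **except the depth**.

## 3 Isolating the effect of the number of channels

As a baseline, remove the normalization and let $p=q=n$. Then for every $k$ and $\sigma$, the condition number of $J$ is at least $e^{c\sqrt d}$ with probability $1-\delta$ (Appendix B). The reason is that the log-amplitudes of different frequencies are independent random walks, and no choice of variance keeps them together.

**Single channel.** With one channel, normalization divides all frequencies by the same number, so the problem remains.

**Theorem 1.** *Let $k=1$ and $d\ge d_0$, and set $T=e^{c\sqrt d}$. With probability at least $1-\delta$:*

*(i) If $p\ge2$ and $\epsilon\ge0$, then $\sigma_{\min}(J)\le1/T$ at initialization.*

*(ii) Let $p=n$ and $\epsilon=0$. Run gradient descent with any stepsizes in $[0,T]$, which may depend on the layer and on the iterates. At every step $t\le T$ before which the loss has not exceeded $T$, the output is within distance $1/T$ of a pure sinusoid.*

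Hence fitting any target that is not a sinusoid takes superpolynomially many steps, unless the loss blows up on the way.

**Two channels.** With several channels, a dominant frequency determines the normalizing factors and is damped most in the channels where it is largest. A weak frequency escapes this correlation. The resulting restoring force is already strong enough for $k=2$.

**Theorem 2.** *Let $k\ge2$ and $\epsilon=0$, and let $p=n$ be odd. For every $d$, with probability at least $1-\delta$, we have $\sigma_{\min}(J)\ge c$ at initialization. If also $q=n$, then on this event gradient descent with $\eta\le c$ and $\eta_l\le c\eta B^{-m_l}$ satisfies $L_t\le(1-c\eta)^tL_0$ for all $t$.*

In the proof, the power spectrum evolves like the lottery model of ecology [CW81], with frequencies as species and channels as habitat patches. The restoring force is a form of Chesson's spatial storage effect [Che00].

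## 4 Theoretical analysis of multi-channel networks

Theorem 2 needs full-size filters, and its stepsizes decay geometrically because it does not exclude exploding gradients. Our main result removes both restrictions.

**Theorem 3.** *There is an absolute constant $A$ with the following property. Let $\epsilon>0$, $2\le p\le n$, $1\le q\le n$ and $k\ge(n/\delta)^{5A}$, and let $x$ have rank $n-1$. Choose*
$$
\sigma^2=(1+\theta)\frac{\epsilon}{kp},\qquad \frac{n^A}{k}\le\theta\le\frac{n^{-A}}{\sqrt k}. \tag{1}
$$
*Then there is a stepsize $\eta$, independent of $d$, such that for every $d\ge d_0$ each of the following holds with probability at least $1-\delta$.*

*(i) Gradient descent with any stepsizes $\eta_l\le c\sigma^2\eta\,m_l^{-41}$ satisfies*
$$
L_t\le\big(1-(\delta/n)^A\big)^tL_0\quad\text{for all }t.
$$

*(ii) At initialization and at all of these iterates, $\sigma_{\min}(J)\ge c$, and $\|\partial f/\partial w_l\|\le Cm_l^{12}$ for all $l$.*

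*(iii) For any given layer $l$, $\|\nabla_{w_l}L\|\ge c$ at initialization, unless $y$ is a multiple of $(1,-1,1,-1,\dots)$.*

Neither the width, the variance, nor the number of steps depends on the depth. By (iii), even the first layer of an arbitrarily deep network receives a gradient bounded away from zero.

The theorem also covers gradient descent with a single stepsize. Multiply the output by $d^{21}$ and divide the initial $a$ by the same factor. The common stepsize $\eta d^{-42}$ then satisfies the condition in (i).

The two ends of (1) arise as follows. Normalization pulls the spectrum towards a flat one at rate $\theta$, and this must exceed the sampling noise of variance $1/k$ per layer. Normalization also amplifies perturbations, but only at order $\theta^2$. Products of $k\times k$ Gaussian matrices shrink angles at a rate of order $1/k$ [New86], which dominates when $\theta^2\ll1/k$. The interval shrinks to a point as $k\to\infty$, so the result is consistent with [Yan+19]. The proof combines these three effects in one supermartingale.

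Our results have limitations. They concern networks without activation functions. The stepsizes keep the hidden layers near their initialization, as in lazy training [COB19], and we do not treat a single stepsize without rescaling the output. We have not optimized the exponents, and we do not claim that (1) is necessary.

## References

[Cae26] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

[Che00] P. Chesson. General theory of competitive coexistence in spatially-varying environments. *Theor. Popul. Biol.*, 2000.

[CW81] P. Chesson, R. Warner. Environmental variability promotes coexistence in lottery competitive systems. *Am. Nat.*, 1981.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[DH19] Z. Dai, R. Heckel. Channel normalization in convolutional neural network avoids vanishing gradients. arXiv:1907.09539.

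[Dan+20] H. Daneshmand et al. Batch normalization provably avoids rank collapse for randomly initialised deep networks. NeurIPS 2020.

[DJB21] H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. NeurIPS 2021.

[DuH19] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML 2019.

[Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[HH19] R. Heckel, P. Hand. Deep decoder: concise image representations from untrained non-convolutional networks. ICLR 2019.

[HXP20] W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR 2020.

[IS15] S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML 2015.

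[KN63] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 1963.

[LNR22] M. Li, M. Nica, D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS 2022.

[Met+24] A. Meterez et al. Towards training without depth limits: batch normalization without gradient explosion. ICLR 2024.

[New86] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Commun. Math. Phys.*, 1986.

[Sha19] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT 2019.

[Sol+26] A. Soleymani et al. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.

[UVL18] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR 2018.

[Yan+19] G. Yang et al. A mean field theory of batch normalization. ICLR 2019.

# Appendix

We prove all statements with failure probability a constant multiple of $\delta$, which suffices.

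## A Normalized networks in the Fourier domain

Let $h=z/\sqrt n$ and $g=w/\sigma$. For $\epsilon>0$ and $\sigma$ as in (1), a layer maps $h$ to $h'$ by
$$
v_j=\sqrt{\frac{1+\theta}{kp}}\sum_{j'}g_{jj'}*h_{j'},\qquad h_j'=\frac{v_j}{\sqrt{1+\|v_j\|^2}}.
$$
For $\epsilon=0$ we may take $\theta=0$, and $h_j'=v_j/\|v_j\|$. In both cases all rows of $h$ have norm at most one.

Hats denote the unitary Fourier transform, and $\omega,\nu$ range over the $N=n-1$ nonzero frequencies. Let $h_\omega=(\hat h_j(\omega))_{j\le k}$ and $[u,u']=\frac1k\sum_ju_j\overline{u'_j}$. The power spectrum and total power are
$$
s_\omega=[h_\omega,h_\omega],\qquad S=\sum_\omega s_\omega\le1 .
$$
Almost surely all $s_\omega$ are positive. Given $h$, the rows $v_j$ are i.i.d. Gaussian with
$$
\mathbb E\,\hat v(\omega)\overline{\hat v(\nu)}=(1+\theta)K_{\omega\nu}[h_\omega,h_\nu],\qquad K_{\omega\nu}=\frac1p\sum_{t=0}^{p-1}e^{-2\pi\mathrm i(\omega-\nu)t/n}. \tag{2}
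$$
For $p\ge2$ and $\omega\ne\nu$, consecutive summands differ by at least $4/n$. Therefore
$$
1-|K_{\omega\nu}|^2\ge\frac{p-1}{p^2}\cdot\frac{16}{n^2}\ge\kappa:=n^{-3}.
$$

Write $f=\mathcal Za$, where $\mathcal Z$ is linear in $h_d$. Both convergence proofs end with the following standard argument.

**Lemma 1.** *Suppose that $\|a\|\le C$ initially. Suppose that on the box $\{\|\tilde g_l-g_l\|\le\rho_l\text{ for all }l\}$ we have $\|\partial h_d/\partial g_l\|\le B_l$, and that $\mathcal Z\mathcal Z^T$ has spectrum in $[\gamma_-,\gamma_+]$ on mean-zero signals, for constants $\gamma_\pm>0$. If $\eta\le1/\gamma_+$ and*
$$
\eta_l\le c\sigma^2\eta\min\{\rho_l/B_l,\ (m_lB_l)^{-2}\},
$$
*then gradient descent stays in the box and $\|f_t-y\|\le(1-\eta\gamma_-/2)^t\|f_0-y\|$.*

*Proof.* Assume the claim up to step $t$. Then $\eta\sum_{t'\le t}\|f_{t'}-y\|\le C$, so $\|a\|\le C$ up to step $t+1$. Step $t'$ moves $g_l$ by at most $C\sigma^{-2}\eta_lB_l\|f_{t'}-y\|$. These moves sum to at most $Cc\rho_l\le\rho_l$, so iterate $t+1$ lies in the box. The last step moves $h_d$ by at most $Cc\eta\|f_t-y\|\sum_lm_l^{-2}$. Hence
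$$
\|f_{t+1}-y\|\le\|(I-\eta\mathcal Z\mathcal Z^T)(f_t-y)\|+Cc\eta\|f_t-y\|,
$$
and the claim follows for small $c$. ∎

## B Proof of Theorem 1

Let $P_l=w_l*\dots*w_1*x$. By induction $z_l=P_l/Z_l$, where $Z_0=1$ and $Z_l^2=\epsilon Z_{l-1}^2+\|P_l\|^2/n$.

For $1\le\omega<\nu\le n/2$, the sequence $\log|\hat P_l(\omega)/\hat P_l(\nu)|$ is a random walk. Its increments have finite variance, and they are nonconstant since $p\ge2$. By the central limit theorem, it ends in $[-9c\sqrt d,9c\sqrt d]$ with probability at most $Cc+o(1)$. Also $\mathbb P(|\hat w_l(\omega)|<d^{-2})\le Cd^{-2}$. So with probability $1-\delta$ we have $\|a\|\le C$, and there is a frequency $\omega_*$ with
$$
|\hat P_d(\omega)|\le T^{-9}|\hat P_d(\omega_*)|\quad(\omega\ne\pm\omega_*),\qquad \min_{l,\omega}|\hat w_l(\omega)|\ge d^{-2}. \tag{3}
$$

**Part (i).** The derivative of any $\log\hat P_l(\nu)$ with respect to a single weight is at most $Cd^2$. The same holds for $\log Z_d$, because $Z_d^2$ is a nonnegative combination of $1$ and the $|\hat P_l(\nu)|^2$. For $\omega\neq\pm\omega_*$, the gradient of $\hat f(\omega)=\sqrt n\,\hat a(\omega)\hat P_d(\omega)/Z_d$ therefore has norm at most $Cd^3T^{-9}\le1/T$.

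**Part (ii).** Let $\xi$ be the component of $\nabla_{z_d}L$ orthogonal to $z_d$, and let $\chi_\omega=\hat\xi(\omega)\overline{\hat z_d(\omega)}$. Since $p=n$, the chain rule gives the update
$$
\hat w_l(\omega)\leftarrow\hat w_l(\omega)\Big(1-\frac{\eta_l\chi_\omega}{|\hat w_l(\omega)|^2}\Big).
$$
Moreover $\chi_{-\omega}=\overline{\chi_\omega}$ and $\sum_\omega\chi_\omega=\langle\xi,z_d\rangle=0$.

Suppose that so far the loss has been at most $T$ and (3) has held up to a factor two. Then $\|a\|\le CT^3$ and $\|\xi\|\le CT^4$. Hence $|\chi_\omega|\le CT^{-5}$ for $\omega\ne\pm\omega_*$. Since the $\chi_\omega$ sum to zero, also $|\mathrm{Re}\,\chi_{\omega_*}|\le CT^{-5}$.

One step thus changes $\log|\hat w_l(\omega)|$ by at most $Cd^4T^{-4}$ for $\omega\neq\pm\omega_*$. It decreases $\log|\hat w_l(\omega_*)|$ by at most the same amount, because $|1-\zeta|\ge1-|\mathrm{Re}\,\zeta|$. Over $d$ layers and $T$ steps these changes sum to $o(1)$, so (3) persists up to a factor two. The part of $f$ outside $\pm\omega_*$ has norm at most $CT^3T^{-9}\le1/T$. ∎

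**The unnormalized baseline.** Let $N_\omega$ be the norm of the gradient of $\hat f(\omega)$, so that $\sigma_{\min}(J)\le N_\omega\le\sigma_{\max}(J)$. For $p=q=n$, the variables $N_1$ and $N_2$ are independent. The first is a homogeneous function of degree $d$ of a standard Gaussian vector of dimension at most $4k^2d$. The log-norm of this vector is independent of its direction and has density at most $Ck\sqrt d$. Thus $\mathbb P(|\log(N_1/N_2)|\le t)\le Ctk/\sqrt d$, which gives the claim in Section 3.

## C Proof of Theorem 2

### C.1 The spectrum does not degenerate

Here $K=I$. By (2), the coefficients $\hat v_j(\omega)$ with $1\le\omega\le N/2$ are independent circular Gaussians. Restrict $s$ to these frequencies and normalize it to sum to one. Then
$$
s_\omega'=s_\omega e^{\xi_\omega},\qquad \xi_\omega=\log\Big(\frac1k\sum_{j=1}^k\frac{E_{j\omega}}{\sum_\nu s_\nu E_{j\nu}}\Big),
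$$
with i.i.d. standard exponentials $E_{j\omega}$. We have $|\xi_\omega|\le\log(\max E/\min E)$, and this bound has a finite exponential moment. In particular, $\mu_\omega(s)=\mathbb E\xi_\omega$ is continuous on the closed simplex.

**Lemma 2.** *If $k\ge2$ and $0\le s_\omega<s_\nu$, then $\mu_\omega(s)>\mu_\nu(s)$.*

Let $u$ be the vector $\log s$ minus its mean. Then
$$
\langle u,\mu\rangle=\frac2N\sum_{\omega<\nu}(u_\omega-u_\nu)(\mu_\omega-\mu_\nu),
$$
and by Lemma 2 no term is positive. If $\|u\|$ is large, then $s_{\max}-s_{\min}\ge1/N$. By Lemma 2 and compactness, the term of this pair is at most $-c\|u\|$. Also
$$
\|u'\|\le\|u\|+\frac{\langle u,\xi\rangle}{\|u\|}+\frac{\|\xi\|^2}{2\|u\|}.
$$
Hence $\mathbb E\|u'\|\le\|u\|-c$ whenever $\|u\|\ge C$.

The increments of $\|u\|$ have a uniformly bounded exponential moment. As in [Haj82], a second-order expansion gives $\mathbb Ee^{t\|u'\|}\le(1-ct/2)e^{t\|u\|}+C$ for a small constant $t>0$. So $\mathbb Ee^{t\|u\|}$ is bounded over all layers. At any given layer, therefore, $s_{\min}\ge c$ with probability $1-\delta$.

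### C.2 Proof of Theorem 2

Suppose $s_{\min}\ge c$ at layer $d-1$. Since $p=n$, any mean-zero change of $v_{d,1}$ is produced by a weight change at most $C$ times as large. If $\|v_{d,1}\|\le C$, the same holds for infinitesimal changes of $z_{d,1}$ orthogonal to $z_{d,1}$. Rescaling $a_1$ has the effect of a change parallel to $z_{d,1}$. With probability $1-\delta$, we have $\|a\|\le C$ and convolution with $a_1$ has an inverse of norm at most $C$. Thus $\sigma_{\min}(J)\ge c$.

Next, let $\Gamma_l=2+\|g_l\|+\max_j\|v_{lj}\|^{-1}$. Its mean given the earlier layers is at most $C$. By Markov's inequality and a union bound, $\prod_{i\ge l}\Gamma_i\le B_0^{m_l}$ for all $l$ with probability $1-\delta$.

As long as perturbed weights satisfy $\|\tilde g_l\|\le2\Gamma_l$ and $\|\tilde v_{lj}\|\ge1/(2\Gamma_l)$, layer $l$ has derivative at most $C\Gamma_l^2$. Then $\|\partial h_i/\partial g_l\|\le B_1^{m_l}$ for all $i$, with $B_1=CB_0^2$. On the box with $\rho_l=c_0B_1^{-2m_l}$, it follows that $h_l$ moves by at most $2c_0B_1^{-m_l}$. So $v_l$ moves by at most $Cc_0\Gamma_lB_1^{-m_l}\le1/(4\Gamma_l)$ for small $c_0$. By continuity along segments, these bounds hold on the whole box.

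For $q=n$, the eigenvalues of $\mathcal Z\mathcal Z^T$ are constant multiples of the $s_\omega$ at layer $d$. They stay in $[c,C]$ on the box if $c_0$ is small. Lemma 1 applies with $B=B_1^3$. ∎

### C.3 Proof of Lemma 2

Let $\alpha=s_\omega$, $\beta=s_\nu$ and $\Delta=\beta-\alpha$. Condition on the exponentials of all other frequencies. Channel $j$ contributes to $ke^{\xi_\omega}$ and $ke^{\xi_\nu}$ the terms
$$
X=\frac{E}{b+\alpha E+\beta E'},\qquad Y=\frac{E'}{b+\alpha E+\beta E'},
$$
where $b=b_j\ge0$ is fixed. Note that $\mathbb E\log X=\mathbb E\log Y$. Integrating first over $E$ gives
$$
\mathbb P(X>t)=e^{-tb/(1-t\alpha)}\frac{1-t\alpha}{1+t\Delta}\quad\text{for }t\alpha<1,
$$
and symmetrically for $Y$. For $t<1/\beta$ we obtain
$$
\frac{\mathbb P(X>t)}{\mathbb P(Y>t)}=\frac{\Pi(t)}{1+t\Delta},\qquad
\Pi(t)=\Big(1+\frac{t^2\alpha\Delta}{1-t\beta}\Big)\exp\frac{t^2b\Delta}{(1-t\alpha)(1-t\beta)}.
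$$
The power series of $\Pi$ has nonnegative coefficients, constant term one and no linear term. So $(\Pi(t)-1)/t$ is nondecreasing and starts at zero. Since also $\mathbb P(Y>t)=0$ for $t\ge1/\beta$, the two tails cross once: for some $t_0>0$, the difference $\mathbb P(X>t)-\mathbb P(Y>t)$ is negative on $(0,t_0)$ and nonnegative afterwards.

We now use the cut criterion of [KN63]. For smooth, Lipschitz, strictly convex $\psi$, equality of the means gives
$$
\mathbb E\psi(\log X)-\mathbb E\psi(\log Y)=\int\big(\psi'(u)-\psi'(\log t_0)\big)\big(\mathbb P(X>e^u)-\mathbb P(Y>e^u)\big)\,du>0 .
$$
Replace $Y$ by $X$ one channel at a time, using $\psi(u)=\log(e^u+\Sigma)$, where $\Sigma$ is the sum over the other channels. This function is strictly convex because $k\ge2$ implies $\Sigma>0$. ∎

## D Proof of Theorem 3

In this appendix, $O(t)$ denotes a quantity bounded by $t$ times a fixed power of $n$. The power is absolute. In particular it does not depend on the state, on $A$, or on the parameters $\lambda,\Lambda$ below.

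### D.1 A supermartingale for the derivative

Let $\dot h$ be a perturbation of $h$ with mean-zero rows, propagated by the derivatives of the layers. Decompose it into amplitude, phase and direction:
$$
\dot h_\omega=(\alpha_\omega+\mathrm i\varphi_\omega)h_\omega+\dot h_\omega^\perp,\qquad[\dot h_\omega^\perp,h_\omega]=0,
$$
with $\alpha_\omega,\varphi_\omega$ real. Define
$$
b_\omega=\frac{[\dot h^\perp_\omega,\dot h^\perp_\omega]}{s_\omega},\qquad
G_{\omega\nu}=\frac{[\dot h^\perp_\omega,h_\nu]}{\sqrt{s_\omega s_\nu}},\qquad
R_{\omega\nu}=\frac{[h_\omega,h_\nu]}{\sqrt{s_\omega s_\nu}},\qquad
r^2=\sum_{\omega\ne\nu}|R_{\omega\nu}|^2 .
$$
With $\|G\|$ the Frobenius norm, we measure the perturbation by
$$
F=\sum_\omega b_\omega+Q(\alpha)+\|G\|^2,\qquad Q(\alpha)=\alpha^T(2I+\mathbf 1\mathbf 1^T)^{-1}\alpha .
$$

The phase is left out because of a symmetry. Multiplication by $\mathrm i\varphi_\omega$ is a real skew-symmetric circulant map $\Omega$. Every layer commutes with the orthogonal maps $e^{t\Omega}$, applied to all channels. Hence its derivative sends $\Omega h$ to $\Omega h'$.

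We control the spectrum by a variant of Volterra's Lyapunov function. Let $t_\omega=(N+2)s_\omega/\theta$ and $\tau=\sum_\omega t_\omega$, and set
$$
P=\Big(\frac{\tau+N}{2N}\Big)^{2N}\prod_\omega t_\omega^{-1},\qquad H=\frac{\theta\,\|t-\mathbf 1\|^2}{\tau+N}.
$$
The AM–GM inequality, applied to all $t_\omega$ and to all but the smallest, gives $P\ge\tau/(4N)$ and $P\ge1/(4e\min_\omega t_\omega)$. Thus
$$
S\le4\theta P,\qquad s_{\min}\ge\frac{\theta}{11(N+2)P}. \tag{4}
$$
If $\|t-\mathbf 1\|_\infty\le1/(4N)$, then $P\le\frac43e^{1/4}<2$. Since $\tau+N\le N(2+\|t-\mathbf 1\|_\infty)$, it follows that
$$
P\ge2\quad\Longrightarrow\quad H\ge\theta/(48N^3). \tag{5}
$$
Finally, let
$$
U=e^{\lambda r^2+\Lambda S}(1+\lambda P),\qquad\Psi=\sum_\omega(b_\omega+\lambda F)^{1/4}.
$$
Primes denote values after one more layer, and expectations are over that layer.

**Lemma 3.** *There are absolute constants $A_1,A_2$ such that, for $\lambda=n^{-A_1}$, $\Lambda=n^{A_2}$ and all large enough $A$, every state $(h,\dot h)$ with $S\le1$ and $s_{\min}>0$ satisfies*
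$$
\mathbb E[\Psi'U']\le\Psi U,\qquad\mathbb EU'\le(1-\gamma)U+45\gamma,\qquad\text{where }\gamma=\frac{\theta}{200N^3}.
$$

### D.2 Proof of Theorem 3

**Conditioning of the features.** By Lemma 3, $\mathbb EU_l\le C$ for all $l$, and $\mathbb EU_l\le46$ for large $l$. For such $l$, (4) gives $\mathbb ES_l=O(\theta/\lambda)$. Lemmas 4 and 5 below give
$$
\mathbb Er'^2\le(1-\kappa)r^2+O(S+1/k).
$$
As $\theta\le k^{-1/2}\le(\delta/n)^{2A}$, we get $\mathbb Er_l^2\le\delta/4$ for $l\ge d_0$.

So for any given $l\ge d_0$, with probability $1-2\delta$ we have $R\succeq I/2$ and $\lambda P\le46/\delta$. By (4), on mean-zero signals,
$$
\frac{\theta\delta}{n^{A_3}}I\preceq\frac1kh_l^Th_l\preceq\frac{\theta n^{A_3}}{\delta}I, \tag{6}
$$
where $A_3$ depends only on $A_1$. The matrix $\mathcal Z\mathcal Z^T$ is a sum of $q$ shifted copies of $nh_d^Th_d$. Its spectrum therefore lies in a deterministic interval whose endpoints have ratio $n^{2A_3}/\delta^2$.

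**Derivatives at initialization.** By Markov's inequality and a union bound, with probability $1-\delta$ all layers satisfy $U_l\le Cm_l^2$ and $\|g_l\|\le Cm_l$. In particular $1/s_{\min}\le Cm_l^2$ at layer $l$.

Start $\dot h$ at layer $l$ from an element of a fixed orthonormal basis, and write $m=m_l$. Then $F_l\le Cm^2$ and $\Psi_lU_l\le Cm^{5/2}$. By Lemma 3 and the maximal inequality for nonnegative supermartingales,
$$
\Psi_iU_i\le Cm^2\,\Psi_lU_l\quad\text{for all }i\ge l,
$$
except with probability $1/(Cm^2)$. These probabilities sum to at most $\delta$ over all $l$ and all basis elements. Outside the exceptional event, $F_i^{1/2}\le Cm^9$.

So the part of $\dot h_i$ other than its phase has norm at most $Cm^9$. Only this part changes $\varphi$ in the next layer. It does so by at most $Cm^9\|g_{i+1}\|s_{\min}^{-1/2}\le Cm^{11}$. The initial phase is at most $Cm$ and there are at most $m$ further layers, so $\|\varphi\|\le Cm^{12}$. We conclude that $J_{l\to i}=\partial h_i/\partial h_l$ satisfies
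$$
\|J_{l\to i}\|\le Bm_l^{12}\quad\text{for all }1\le l\le i\le d. \tag{7}
$$

**Derivatives near initialization.** Consider the box with $\rho_l=c_0m_l^{-29}$. Suppose that (7) holds with $2B$ on a scaled-down copy of this box. The map $v\mapsto v/\sqrt{1+\|v\|^2}$ has bounded first and second derivatives. So on this copy $\|\partial h_i/\partial g_l\|\le Cm_l^{12}$, and $h_i$ moves by at most
$$
Cc_0\sum_{l\le i}m_l^{-17}\le Cc_0m_i^{-16}.
$$
The derivative of layer $i$ then changes by a matrix $\Delta_i$ of norm at most $Cc_0m_i^{-14}$. The perturbed derivatives satisfy
$$
\tilde J_{l\to i}-J_{l\to i}=\sum_{l<i'\le i}J_{i'\to i}\,\Delta_{i'}\,\tilde J_{l\to i'-1}.
$$
This has norm at most $Cc_0m_l^{12}\sum_{i'}m_{i'}^{-2}\le\frac12Bm_l^{12}$ for small $c_0$. By continuity, (7) holds with $2B$ on the whole box.

Since $h_d$ moves by at most $Cc_0$, the bounds on $\mathcal Z\mathcal Z^T$ hold on the box up to a factor two. Lemma 1 with $B_l=Cm_l^{12}$ and $\eta=1/\gamma_+$ now gives (i). Part (ii) follows because $JJ^T\succeq\mathcal Z\mathcal Z^T$ and $a$ stays bounded.

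**Part (iii).** Let $\Omega$ be the forward shift minus the backward shift, so that $\Omega y\ne0$. With probability $1-2\delta$, the matrix $h_{l-1}$ has $N$ singular values of at least $c$. For $l>d_0$ this is (6). For the finitely many other $l$, it holds because every layer preserves rank $N$ almost surely.

If also $\|g_l\|\le C$, then some change of the first taps of $g_l$, of norm at most $C$, changes every $v_{lj}$ by $\Omega v_{lj}$. By the symmetry in D.1, the derivative of $f$ in this direction is $\Omega f$. The derivative of $L$ is thus $\langle f-y,\Omega f\rangle=\langle\Omega y,\mathcal Za\rangle$. Given the hidden weights, this is Gaussian, with variance at least $c$ when (6) holds at layer $d$. Its absolute value is then at least a constant with probability $1-\delta$. ∎

### D.3 The effect of one layer

If $F=0$, then $\dot h$ is a pure phase and remains so. By homogeneity and symmetry we may therefore assume $F=1$ and $\varphi=0$.

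Let $M$ be the Gram matrix of the $2N$ vectors $h_\omega/\sqrt{s_\omega}$ and $\dot h_\omega/\sqrt{s_\omega}$. Its entries are $O(1)$. The quantities $\alpha,b,G,R$ are functions of such a Gram matrix, and they are unchanged when $h_\omega$ and $\dot h_\omega$ are multiplied by the same positive number.

For one output channel, let $X_\omega$ and $Y_\omega$ be the Fourier coefficients of $v$ and $\dot v$, divided by $\sqrt{(1+\theta)s_\omega}$. They are jointly Gaussian, with $X_{-\omega}=\overline{X_\omega}$ and $Y_{-\omega}=\overline{Y_\omega}$. As in (2), their second moments are the entries of $M$ multiplied by $K_{\omega\nu}$. Normalization turns them into
$$
(X^+,Y^+)=\frac{(X,\ Y-\psi X)}{\sqrt{1+\|v\|^2}},\qquad \psi=\frac{\langle v,\dot v\rangle}{1+\|v\|^2},
$$
where
$$
\|v\|^2=(1+\theta)\sum_\nu s_\nu|X_\nu|^2,\qquad\langle v,\dot v\rangle=(1+\theta)\sum_\nu s_\nu Y_\nu\overline{X_\nu}.
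$$

The new state is described by the empirical second moment matrix $M'$ of $k$ independent copies of $(X^+,Y^+)$. Here $s'_\omega$ is $(1+\theta)s_\omega$ times the empirical mean of $|X_\omega^+|^2$. A circle denotes the value of a quantity at $M^\circ=\mathbb EM'$. By Cauchy–Schwarz,
$$
\mathbb E|X_\omega^+|^2\ge1\big/\mathbb E\big[|X_\omega|^2(1+\|v\|^2)\big]\ge1/7. \tag{8}
$$

**Lemma 4 (mean).** *Let $\mathcal E_0=S(S+\theta+r)$ and $\mathcal E=\mathcal E_0+S\|G\|$. Then*
$$
\begin{aligned}
\log(s^\circ_\omega/s_\omega)&=\theta-S-2s_\omega+O(\theta^2+\mathcal E_0),& S^\circ&\le S+\theta^2-S^2/4,\\
Q(\alpha^\circ)&=Q(\alpha)-2\textstyle\sum_\omega s_\omega\alpha_\omega^2+O(\mathcal E),& b_\omega^\circ&=b_\omega+O(\mathcal E),\\
\|G^\circ\|^2&\le(1-\kappa)\|G\|^2+O(\mathcal E),&(r^\circ)^2&\le(1-\kappa)r^2+O(\mathcal E_0).
\end{aligned}
$$

*Proof.* Jensen's inequality gives
$$
S^\circ=\mathbb E\frac{\|v\|^2}{1+\|v\|^2}\le\frac{(1+\theta)S}{1+S}\le S+\theta S-\frac{S^2}2\le S+\theta^2-\frac{S^2}4.
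$$
All fixed $L^j$ norms of $\|v\|^2$ and $\psi$ are $O(S)$. With (8), this gives $G^\circ_{\omega\nu}=K_{\omega\nu}G_{\omega\nu}+O(S)$, and likewise for $R$. Since $G_{\omega\omega}=0$, the last line of the lemma follows.

For the remaining claims, we expand to first order in $S$ and apply Wick's formula. The off-diagonal entries of $\mathbb EXX^*$ are $O(r)$, and those of $\mathbb EYX^*$ are $O(r+\|G\|)$. Off-diagonal entries of $\mathbb EYY^*$ appear only multiplied by off-diagonal entries of $\mathbb EXX^*$.

Fix $\omega$ and drop it from the notation. Put $\Delta=\mathbb E|Y|^2=\alpha^2+b$ and $\alpha_*=\sum_\nu s_\nu\alpha_\nu$. Up to errors $O(\mathcal E)$, and $O(\mathcal E_0)$ in the first entry,
$$
\begin{aligned}
\mathbb E\|v\|^2|X|^2&=S+2s,&\mathbb E\psi|X|^2&=\alpha_*+2s\alpha,\\
\mathbb E\|v\|^2Y\overline X&=(S+2s)\alpha,&\mathbb E\psi X\overline Y&=\alpha_*\alpha+s\Delta+s\alpha^2,\\
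\mathbb E\|v\|^2|Y|^2&=S\Delta+2s\alpha^2.
\end{aligned}
$$
The terms containing $s$ come from the pairings with $\nu=\omega$ and $\nu=-\omega$. Both pairings are also present when $\omega=-\omega$. With $\zeta=\alpha_*+2s\alpha$, we obtain to the same accuracy
$$
\mathbb E|X^+|^2=1-S-2s,\qquad
\mathbb EY^+\overline{X^+}=(1-S-2s)\alpha-\zeta,\qquad
\mathbb E|Y^+|^2=(1-S-2s)\Delta-2\alpha\zeta .
$$
The first identity gives the claim on $s^\circ$. Dividing the others by it gives
$$
\alpha^\circ=\alpha-\zeta+O(\mathcal E),\qquad b^\circ=\Delta-2\alpha\zeta-(\alpha-\zeta)^2+O(\mathcal E)=b+O(\mathcal E).
$$
As a vector, $\zeta=(2I+\mathbf 1\mathbf 1^T)\,\mathrm{diag}(s)\,\alpha$, which gives the claim on $Q$. ∎

The cancellation of the first-order terms in $b^\circ$ is what lets the following effect of order $1/k$ dominate. For a function $\Phi$ of the state, write $\check\Phi=\Phi'-\Phi^\circ$.

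**Lemma 5 (fluctuations).**

*(a) If $k$ exceeds an absolute constant times $j^3$, then $\mathbb E(s_\omega'/s_\omega^\circ)^{\pm j}\le3$.*

*(b) For $\Phi\in\{b_\omega,F,r^2,\log s_\omega\}$ and fixed $j$, we have $\mathbb E\check\Phi=O(1/k)$ and $\|\check\Phi\|_{L^j}=O(k^{-1/2})$.*

*(c) For each $\omega$ there are $\gamma_1,\gamma_2\in[-4,4]$ with $8\gamma_1-3\gamma_2\le-1$ such that*
$$
k\,\mathbb E\check b_\omega=\gamma_1b_\omega+O(S+k^{-1/2}),\qquad k\,\mathbb E\check b_\omega^2=\gamma_2b_\omega^2+O(S+k^{-1/2}).
$$

*Proof.* Constants in this proof are absolute.

(a) The ratio $Z=s'_\omega/s^\circ_\omega$ is an average of $k$ i.i.d. variables $\xi$ with mean one. By (8), $0\le\xi\le7|X_\omega|^2$. Hence $\mathbb EZ^j\le\mathbb Ee^{j(Z-1)}\le e^{Cj^2/k}$ and $\mathbb P(Z<1-\frac1{2j})\le e^{-ck/j^2}$. Cauchy–Schwarz gives $\mathbb E\xi^{-1/8}\le C$. By AM–GM and Jensen's inequality, $\mathbb EZ^{-2j}\le(\mathbb E\xi^{-2j/k})^k\le C^j$. Therefore $\mathbb EZ^{-j}\le2+C^je^{-ck/j^2}\le3$.

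(b) Each of $b_\omega,F,r^2$ is a polynomial of bounded degree in the entries of the Gram matrix and the inverse square roots of its first $N$ diagonal entries. By (a) and (8), the first three derivatives of $\Phi$ on the segment from $M^\circ$ to $M'$ are bounded by a variable whose fixed moments are $O(1)$. The same is true for $\log s_\omega$.

The difference $M'-M^\circ$ is an average of $k$ i.i.d. centered matrices $\Xi$, so its $L^j$ norms are $O(k^{-1/2})$. Taylor's formula gives the bound on $\|\check\Phi\|_{L^j}$, together with
$$
k\,\mathbb E\check\Phi=\tfrac12\mathbb E\,D^2\Phi(M^\circ)[\Xi,\Xi]+O(k^{-1/2}),\qquad
k\,\mathbb E\check\Phi^2=\mathbb E\big(D\Phi(M^\circ)[\Xi]\big)^2+O(k^{-1/2}).
$$

(c) Replacing $(X^+,Y^+)$ by $(X,Y)$ changes these two leading terms by $O(S)$. Write $X_\omega=V_1$ and $Y_\omega=\alpha_\omega V_1+\sqrt{b_\omega}\,V_2$, where $V_1,V_2$ are jointly Gaussian with $\mathbb EV_i\overline{V_j}=1_{i=j}$. If their empirical second moment matrix is $I+E$, then the new value of $b_\omega$ is $b_\omega$ times
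$$
\frac{1+E_{22}}{1+E_{11}}-\frac{|E_{21}|^2}{(1+E_{11})^2}=1+(E_{22}-E_{11})+(E_{11}^2-E_{11}E_{22}-|E_{21}|^2)+\cdots.
$$
Let $\pi_{ij}=|\mathbb EV_iV_j|^2\in[0,1]$. Wick's formula gives
$$
k\,\mathbb EE_{ii}^2=1+\pi_{ii},\qquad k\,\mathbb EE_{11}E_{22}=\pi_{12},\qquad k\,\mathbb E|E_{21}|^2=1+\pi_{12}.
$$
So $\gamma_1=\pi_{11}-2\pi_{12}$ and $\gamma_2=2+\pi_{11}+\pi_{22}-2\pi_{12}$. Thus
$$
8\gamma_1-3\gamma_2=5\pi_{11}-6-3\pi_{22}-10\pi_{12}\le-1.\qquad∎
$$

### D.4 Proof of Lemma 3

We choose first $\lambda\le n^{-2}$ small, then $\Lambda\ge1$ large, and then $A$ large. Let $\mu=\lambda P/(1+\lambda P)$ and $\iota=S+\theta+k^{-1/2}$.

**Step 1: the mean change of $U$.** As functions of $\log s$, both $\log P$ and $\log(1+\lambda P)$ have first and second derivatives $O(1)$. The derivative of $\log P$ in the direction $(\theta-S-2s_\omega)_\omega$ is
$$
\frac{\theta}{N+2}\sum_\omega\Big(\frac{2Nt_\omega}{\tau+N}-1\Big)(N+2-\tau-2t_\omega)
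=-\frac{\theta}{\tau+N}\Big[(\tau-N)^2+\frac{4N}{N+2}\Big\|t-\frac\tau N\mathbf 1\Big\|^2\Big].
$$
This is at most $-H$. By Lemma 4,
$$
\log(U^\circ/U)\le-\lambda\kappa r^2-\Lambda S^2/4+\Lambda\theta^2-\mu H+O(\theta^2+\mathcal E_0). \tag{9}
$$

**Step 2: the fluctuation of $U$.** Write $T_0=U'/U^\circ=(1+\chi_1)(1+\chi_2)(1+\chi_3)$, where
$$
\chi_1=e^{\lambda(r'^2-(r^\circ)^2)}-1,\qquad\chi_2=e^{\Lambda(S'-S^\circ)}-1,\qquad\chi_3=\mu^\circ(P'/P^\circ-1).
$$
We use $|e^Z-1-Z|\le Z^2(1+e^Z)$ and $|e^Z-1|\le|Z|(1+e^Z)$ for each factor.

- Since $r^2\le N^2$, the exponent in $\chi_1$ is bounded. By Lemma 5(b), $\chi_1$ has mean $O(\lambda/k)$ and $L^j$ norms $O(\lambda/\sqrt k)$.
- $S'$ is an average of i.i.d. variables in $[0,1]$, each with mean $S^\circ$ and $L^j$ norms $O(S)$. As $k\ge\Lambda^2$, Hoeffding's lemma bounds the moments of $1+\chi_2$. So $\chi_2$ has mean $O(\Lambda^2S^2/k)$ and $L^j$ norms $O(\Lambda S/\sqrt k)$.
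- We have $P'/P^\circ\le\max(1,\max_\omega s'_\omega/s^\circ_\omega)^{2N}\prod_\omega s^\circ_\omega/s'_\omega$. By Lemma 5(a) and Hölder's inequality, this has fixed moments $O(1)$. By Lemma 5(b) for $\log s$, $\chi_3$ has mean $O(\mu^\circ/k)$ and $L^j$ norms $O(\mu^\circ/\sqrt k)$.

Since $\mu$ is 1-Lipschitz in $\log P$, we have $\mu^\circ\le\mu+O(\theta+S)$. Multiplying out,
$$
k\,|\mathbb ET_0-1|+\sqrt k\,\|T_0-1\|_{L^2}=O(\lambda+\mu+\Lambda^2\iota). \tag{10}
$$

**Step 3: one term of $\Psi$.** Let $D=s_{\min}Q(\alpha)+\kappa\|G\|^2\le1/2$. By Lemma 4 and $Q(\alpha)\le\|\alpha\|^2$, we have $F^\circ\le1-D+O(\mathcal E)$.

Fix $\omega$ and let $\beta=b_\omega+\lambda F\in[\lambda,2]$. Then $\beta^\circ\le\tilde\beta$ for a number
$$
\tilde\beta=\beta-\lambda D+O(\mathcal E)\ge\beta/2,
$$
where we take the error term nonnegative. Put $\xi=\check b_\omega+\lambda\check F$, which is at least $-\tilde\beta$, and $T_\omega=(1+\xi/\tilde\beta)^{1/4}$. Then
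$$
\beta'^{1/4}\le\tilde\beta^{1/4}T_\omega\le\beta^{1/4}\,e^{-\lambda D/8+O(\mathcal E/\lambda)}\,T_\omega. \tag{11}
$$
By Lemma 5 and Cauchy–Schwarz,
$$
k\,\mathbb E\xi=\gamma_1b_\omega+O(\lambda+\iota),\qquad k\,\mathbb E\xi^2=\gamma_2b_\omega^2+O(\lambda\beta+\iota),\qquad k\,\mathbb E|\xi|^3=O(\iota).
$$
Also $b_\omega/\tilde\beta\le2$ and $b_\omega/\tilde\beta=1+O(\lambda/\beta+S/\lambda)$. For all $u\ge-1$,
$$
(1+u)^{1/4}\le1+\frac u4-\frac{3u^2}{32}+\frac{7u^3}{128},\qquad|(1+u)^{1/4}-1|\le|u|.
$$
Since $\gamma_1/4-3\gamma_2/32\le-1/32$, we get
$$
k(\mathbb ET_\omega-1)\le-\tfrac1{32}+O(\lambda/\beta+\lambda^{-3}\iota),\qquad\sqrt k\,\|T_\omega-1\|_{L^2}=O(1+\lambda^{-2}\iota).
$$
With (10) and Cauchy–Schwarz,
$$
\mathbb E[T_\omega T_0]\le1+\frac1k\Big[-\frac1{32}+O\big(\lambda/\beta+\mu+\Lambda^2\lambda^{-3}\iota\big)\Big]. \tag{12}
$$

**Step 4: summation.** Average (12) over $\omega$ with weights $\beta^{1/4}/\Psi$. Since $\lambda/\beta\le(\lambda/\beta)^{1/4}$, the average of $\lambda/\beta$ is at most $\chi:=N\lambda^{1/4}/\Psi\le1$. With (9) and (11),
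$$
\begin{aligned}
\log\frac{\mathbb E[\Psi'U']}{\Psi U}\le{}&-\frac{\lambda D}8-\lambda\kappa r^2-\frac{\Lambda S^2}4-\mu H+\Lambda\theta^2+O\Big(\frac{\theta^2+\mathcal E}\lambda\Big)\\
&+\frac1k\Big[-\frac1{32}+O\big(\chi+\mu+\Lambda^2\lambda^{-3}\iota\big)\Big].
\end{aligned}
$$
By AM–GM,
$$
O(\mathcal E/\lambda)\le\frac{\lambda\kappa}{16}(r^2+\|G\|^2)+O\Big(\frac{S^2+\theta^2}{\lambda^3}\Big),\qquad
O\Big(\frac{\Lambda^2S}{\lambda^3k}\Big)\le\frac{\Lambda S^2}8+O\Big(\frac{\Lambda^3}{\lambda^6k^2}\Big).
$$
Choose $\Lambda$ so that $O(S^2/\lambda^3)\le\Lambda S^2/8$. By (1), the terms proportional to $\theta^2$, $(\theta+k^{-1/2})/k$ and $k^{-2}$ sum to at most $1/(100k)$ for large $A$. This leaves
$$
\log\frac{\mathbb E[\Psi'U']}{\Psi U}\le-\frac{\lambda D}{16}-\mu H+\frac1k\Big[-\frac1{50}+O(\chi+\mu)\Big].
$$

Consider the term $O(\mu)/k$. If $P<2$, then $\mu\le2\lambda$. If $P\ge2$, the term is at most $\mu H/2$, by (5) and $k\theta\ge n^A$.

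Consider the term $O(\chi)/k$. If $\sum_\omega b_\omega\ge1/2$, then $\Psi\ge2^{-1/4}$ and $\chi=O(\lambda^{1/4})$. Otherwise $D\ge\min(s_{\min},\kappa)/2$, and there are two cases.

- If $\lambda P\ge1$, then $\mu H\ge\theta/(96N^3)$ by (5).
- If $\lambda P<1$, then $s_{\min}\ge\lambda\theta/(11(N+2))$ by (4).

In both cases, $k\theta\ge n^A$ implies that the term is at most $\lambda D/16+\mu H/2$.

What remains is $\big(-\frac1{50}+O(\lambda^{1/4})\big)/k$. This is negative once $A_1$ is large, which proves the first inequality.

**Step 5: the second inequality.** By (9), (10) and the same use of AM–GM,
$$
\log(\mathbb EU'/U)\le-\mu H+O(\Lambda^2/k).
$$
If $\lambda P\ge1$, this is at most $-2\gamma$ by (5), so $\mathbb EU'\le(1-\gamma)U$. If $\lambda P<1$, then $\Lambda S\le4\Lambda\theta/\lambda\le1$ by (4). In that case $U\le2e^2<15$, and
$$
\mathbb EU'\le(1+2\gamma)U\le(1-\gamma)U+45\gamma.\qquad∎
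$$
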